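# On the Accuracy of Gaussian Belief Propagation and the Packing of Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

On a Gaussian graphical model with cycles, loopy belief propagation (LBP) gives approximate variances, and the Bethe free energy gives an approximate log-determinant. The usual error bounds depend on the strength of the couplings and become void as the model becomes ill-conditioned.

We bound the errors by the fractional cycle packing number $\nu$ of the graph, which for scalar nodes is at most $|E|/\text{girth}$. Assume that the precision matrix and its lift to the universal covering tree are positive definite. Then the Bethe free energy at the LBP limit is never below the true free energy by more than $\nu\log4$. If both matrices stay positive semidefinite when the observation precisions $w_i$ are subtracted, the true and LBP variances satisfy $\sum_i w_i|v_i-v_i^*|\le8\nu$, however strong the couplings are. Both results come from a theorem on arbitrary Hermitian matrices on a graph, which also shows that the eigenvalue counting functions of the graph and its covering tree differ by at most $4\nu$. The bounds extend to vector nodes. For suitable dimensions they are then optimal, up to absolute constants, on every graph.

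## Gaussian inference

Let $G=\{V,E\}$ be a finite connected simple graph. Node $i$ carries a hidden variable $x_i\in\mathbb R^{p_i}$, and $N=\sum_ip_i$. Given the data, $\mathbf x$ is Gaussian with precision matrix $S$. The matrix is *supported on $G$*: its block $S_{ij}$ vanishes unless $i=j$ or $\{ij\}\in E$.

We want the free energy $F=\frac12\log\det S$ and the covariances $\Sigma_a$, $a\in V\cup E$, which are principal blocks of $S^{-1}$. Typically $S=S_0+W$, where $S_0$ comes from the prior and the block diagonal $W$ comes from the observations. The means do not affect the covariances, so we set them to zero.

## Belief propagation & Bethe free energy

Starting from zero messages, LBP iterates

$$\lambda_{i\to j}\leftarrow-S_{ji}\Big(S_{ii}+\sum_{k\in N_i\setminus\{j\}}\lambda_{k\to i}\Big)^{-1}S_{ij}.$$

Its beliefs have the precisions

$$\Lambda_i=S_{ii}+\sum_{k\in N_i}\lambda_{k\to i},\qquad \Lambda_{ij}=\begin{pmatrix}\Lambda_i-\lambda_{j\to i}&S_{ij}\\S_{ji}&\Lambda_j-\lambda_{i\to j}\end{pmatrix}.$$

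A tilde denotes the lift of a matrix to the universal covering tree of $G$. For a bounded operator $T$ commuting with the deck transformations, put

$$\tau(T)=\sum_{i\in V}\operatorname{tr}T_{\tilde\imath\tilde\imath},$$

where $\tilde\imath$ is any lift of $i$. This is the von Neumann trace. It is positive and satisfies $\tau(T_1T_2)=\tau(T_2T_1)$.

**Condition 1 (convergence of the LBP variances).** $S\succ0$, and $\tilde S\succeq cI$ for some $c>0$.

The condition is weaker than walk-summability. The iterates $\Lambda_a$ are Schur complements of $\tilde S$ on growing finite subtrees. Under Condition 1, $\Lambda_a^{-1}$ therefore converges to the block $\Sigma_a^*$ of $\tilde S^{-1}$ on a lift of $a$ (Y. Weiss and W. Freeman, *Neural Computation* **13**, 2001; D. Malioutov, J. Johnson and A. Willsky, *JMLR* **7**, 2006).

The limit is a stationary point of the Bethe free energy (J. Yedidia, W. Freeman and Y. Weiss, NIPS 2000). For scalar nodes, no other stationary point is a local minimum (Y. Watanabe, arXiv:2611.29381, Theorem 4). With the same additive constant as in $F$, its value is

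$$F_B^*=\tfrac12\tau(\log\tilde S).\tag{1}$$

To check this, replace $S$ by $S+xI$. By stationarity, both sides have $x$-derivative $\frac12\sum_i\operatorname{tr}\Sigma_i^*$, and both equal $\frac N2\log x+o(1)$ as $x\to\infty$. For scalar nodes, (1) is the formula of J. Banks, J. Breuer, J. Garza-Vargas, E. Seelig and B. Simon (arXiv:2309.00437).

The closest earlier results are the following.

- Y. Nishiyama and S. Watanabe (*On the minima of Bethe Free Energy in Gaussian Distributions*) found the exact variance error on a single cycle, and its leading term for weak couplings on any graph.
- J. Johnson, V. Chernyak and M. Chertkov (arXiv:0904.3769) bounded the log-determinant error per node by $O\big(\varrho^g/(g(1-\varrho))\big)$. Here $g$ is the girth and $\varrho<1$ is the walk-summability radius.
- N. Anari and A. Rezaei (FOCS 2019) found the worst case of the Bethe approximation for permanents.
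- Convergence of eigenvalue counts along covers, including at atoms, is due to W. Lück (*GAFA* **4**, 1994) for rational entries and to A. Jaikin-Zapirain (*GAFA* **29**, 2019) for complex entries. For unweighted regular graphs, S. Sodin (*J. Math. Phys.* **48**, 2007) obtained the rate $1/g$.

We know of no earlier bound of order $1/g$ for the variances, the determinant or the eigenvalue count that is uniform in the entries of $S$.

## Single cycle

On a cycle of $d$ scalar nodes, let $S^\pm$ be the matrices of the forms

$$w\sum_{i=1}^dx_i^2+\sum_{i<d}(x_i-x_{i+1})^2+(x_d\mp x_1)^2,\qquad w=\frac{(1-q)^2}{q},\quad0<q<1.$$

Their eigenvalues are $q^{-1}|1-qe^{\mathrm i\theta}|^2$ with $e^{\mathrm id\theta}=\pm1$. On the covering line, $\theta$ is uniformly distributed. Hence the true variances $v_i$ and the LBP variances $v_i^*$ satisfy

$$wv_i^*=\frac{1-q}{1+q},\qquad\frac{v_i}{v_i^*}=\frac{1\pm q^d}{1\mp q^d},\qquad F-F_B^*=\log(1\mp q^d).\tag{2}$$

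The middle ratio is the factor $\sqrt{1+\varepsilon}$ of Nishiyama and Watanabe. It degenerates as $q\to1$, however long the cycle is. Two other errors stay bounded:

$$\sum_iw|v_i-v_i^*|\to1\quad\text{for }S^+,\qquad F-F_B^*\to\log2\quad\text{for }S^-.\tag{3}$$

In these two senses one cycle has a bounded cost. We show that an arbitrary graph costs at most a constant times the number of cycles that can be packed into it fractionally.

## Arbitrary graph

Fix positive integers $r_e\ge\operatorname{rank}S_{ij}$, $e=\{ij\}$. For scalar nodes take $r_e=1$. With $C$ running over the cycles of $G$, define

$$\nu=\max\Big\{\sum_Cy_C:\ y\ge0,\ \sum_{C\ni e}y_C\le r_e\Big\}=\min\Big\{\sum_er_e\ell_e:\ \ell\ge0,\ \sum_{e\in C}\ell_e\ge1\Big\}.\tag{4}$$

The two values agree by linear programming duality.

**Theorem 1 (eigenvalues and determinant).** *Let $S$ be any Hermitian matrix supported on $G$, with $\operatorname{rank}S_{ij}\le r_e$. Let $n(x)$ be the number of its eigenvalues below $x$, and let $\tilde n(x)=\tau(1_{(-\infty,x)}(\tilde S))$. Then*

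$$\sup_{x\in\mathbb R}|n(x)-\tilde n(x)|\le4\nu,\qquad|\det S|\le16^{\nu}\exp\tau(\log|\tilde S|).$$

Here $\tau(\log|\tilde S|)$ is a spectral integral, possibly $-\infty$. No positivity and no bound on the entries is assumed.

**Theorem 2 (accuracy of the variances).** *Assume Condition 1. For $a\in V\cup E$, let $W_a\succeq0$ act on the variables of $a$, and put $W=\sum_aW_a$. Suppose that*

$$S\succeq W,\qquad\tilde S\succeq\tilde W,$$

*and that $r_e\ge\min(p_i,p_j)$ on every edge with $W_e\ne0$. Then, in trace norm,*

$$\sum_a\big\|W_a^{1/2}(\Sigma_a-\Sigma_a^*)W_a^{1/2}\big\|_1\le8\nu.$$

For example, take scalar nodes observed with noise precisions $w_i>0$. Suppose that the prior is positive semidefinite on $G$ and on the tree, as every sum of positive semidefinite pair potentials is. Then

$$\sum_iw_i|v_i-v_i^*|\le8\nu.$$

So at most $8\nu/\delta$ nodes have an error exceeding $\delta$ times their noise variance.

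**Theorem 3 (accuracy of the Bethe free energy).** *Assume Condition 1, and let the spectra of $S$ and $\tilde S$ lie in $[c,\kappa c]$, $c>0$. Then*

$$-2\nu\log\kappa\le F-F_B^*\le\nu\log4.$$

For scalar walk-summable models, the upper bound can be made exact. Walk-summable means that $s_{ii}>0$ and that the matrix with off-diagonal entries $|s_{ij}|/\sqrt{s_{ii}s_{jj}}$ and zero diagonal has spectral radius below $1$. Call a cycle *frustrated* if an odd number of its $s_{ij}$ are positive.

**Theorem 4 (exact worst case).** *Fix the signs of the $s_{ij}$, $\{ij\}\in E$. Let $\nu_-$ be the largest number of node-disjoint frustrated cycles. Over all scalar walk-summable models with these signs,*

$$\sup\,(F-F_B^*)=\nu_-\log2.$$

## Behavior of the quantity $\nu$

For scalar nodes, $\nu=0$ on a tree and $\nu=1$ on a single cycle. For every $g$, (4) gives

$$\nu\le|E|/g+\#\{\text{cycles shorter than }g\}.$$

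On the random graph $G(n,c/n)$, summing over components, we get $\nu=O(n/\log n)$ with high probability. The error per node in Theorem 2 is then $O(1/\log n)$, simultaneously for all models satisfying its hypotheses.

The order $\nu$ cannot be improved on any graph when vector nodes are allowed. Multiply all $r_e$ by a suitable integer, so that (4) has an integral optimal packing of $\nu$ cycles. Give each of these cycles its own coordinate at each of its nodes, and put a copy of $S^+$ or $S^-$ on it. Nodes on none of the cycles get an independent variable. Letting $q\to1$ in the single-cycle formulas gives the last column below.

| Error | Upper bound | Approached by the examples |
|---|---|---|
| eigenvalue count | $4\nu$ | $\nu$ |
| variances | $8\nu$ | $\nu$ |
| $F-F_B^*$ | $\nu\log4$ | $\nu\log2$ |
| $F_B^*-F$ | $2\nu\log\kappa$ | $\frac\nu2\log\kappa-O(1)$ |

The hypothesis $\tilde S\succeq\tilde W$ in Theorem 2 cannot be dropped. As $q\to1$, the matrix $S^-$ stays uniformly positive definite while $v_i^*\to\infty$.

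## Splitting of the matrix

A graph of large girth and its covering tree share their low spectral moments. This alone does not prove Theorem 1, because much of the spectrum may lie extremely close to the point of interest. We remove this concentration by a change of coordinates on the edges.

Three ideas are borrowed:

- the scattering form of the determinant (T. Kottos and U. Smilansky, *Ann. Phys.* **274**, 1999);
- scaling a matrix before estimating its rank (B. Barak, Z. Dvir, A. Wigderson and A. Yehudayoff, STOC 2011);
- finite-rank commutators on a tree (P. Linnell, *Forum Math.* **5**, 1993).

The new step is Lemma 2.

Take the logarithm with its cut on the negative imaginary axis, and write

$$\mathcal L(T)=\operatorname{tr}\log T-\tau(\log\tilde T).$$

Along a smooth path with spectra off the cut,

$$\frac d{ds}\tau(\log T_s)=\tau(T_s^{-1}\dot T_s).\tag{5}$$

The right side is additive over products of invertible factors. The same holds for $\operatorname{tr}$.

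Let $B$ be a finite connected bipartite graph with black and white vertices. We call its edges *links*. Link $h$ carries $\mathbb C^{r_h}$, and $m=\sum_hr_h$. On the covering tree, $\tau$ now sums over one lift of each link.

A pair $(X,Y)$ of matrices on $\bigoplus_h\mathbb C^{r_h}$ is *admissible* if:

- $X$ is block diagonal, with one block for the links at each black vertex;
- $Y$ is block diagonal, with one block for the links at each white vertex;
- $\operatorname{Im}X\succ0$ and $\operatorname{Im}Y\succ0$, where $\operatorname{Im}X=(X-X^*)/2\mathrm i$.

**Proposition (admissible pairs).** *Let $g\ge2$ be an integer, and suppose that every cycle of $B$ has at least $2g$ links. Every admissible pair satisfies*

$$\operatorname{Re}\mathcal L(X+Y)\le\frac mg\log4,\qquad|\operatorname{Im}\mathcal L(X+Y)|\le\frac{2\pi m}g.$$

The proof occupies the rest of this section and the next two. Define

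$$\sigma=(X-\mathrm i)(X+\mathrm i)^{-1},\qquad\rho=(Y-\mathrm i)(Y+\mathrm i)^{-1},\qquad U=\rho\sigma,\qquad\tilde U=\tilde\rho\tilde\sigma.$$

All of these have norm below $1$. For $0<t\le1$ and $\alpha=(1-t)/(1+t)$, multiplying out gives

$$(Y+\mathrm i)(I-tU)(X+\mathrm i)=\mathrm i(1+t)Z_\alpha,\qquad Z_\alpha=X+Y+\mathrm i\alpha(I-YX).\tag{6}$$

A *gauge transformation* is

$$(X,Y)\mapsto\big(C^*(X+H)C,\ C^*(Y-H)C\big),\tag{7}$$

where $C=\bigoplus_hC_h$ is invertible and $H=\bigoplus_hH_h$ is Hermitian. The pairs $(C,H)$ form a connected Lie group $\mathcal G$, which acts on admissible pairs from the right.

**Lemma 1 (invariance).** *$\mathcal L(X+Y)$ is gauge invariant and equals $\mathcal L(I-U)$.*

*Proof.* Under (7), $X+Y$ becomes $C^*(X+Y)C$. Apply (5) along a path in $\mathcal G$. The factors $C$ and $C^*$ are block diagonal, so they contribute equally to $\operatorname{tr}$ and $\tau$. This proves invariance.

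The factors $X+\mathrm i$ and $Y+\mathrm i$ also contribute equally to $\operatorname{tr}$ and $\tau$. By (6) at $t=1$, the difference $\mathcal L(X+Y)-\mathcal L(I-U)$ is therefore constant on the convex set of admissible pairs. It vanishes at $X=Y=\mathrm iI$. ∎

On the unit circle $u=e^{\mathrm i\theta}$, define

$$d\mu=\operatorname{Re}\operatorname{tr}\big[(I+\bar uU)(I-\bar uU)^{-1}\big]\frac{d\theta}{2\pi},$$

and define $\tilde\mu$ in the same way from $\tau$ and $\tilde U$. Since $U$ and $\tilde U$ are strict contractions, these are positive measures of mass $m$ with continuous densities. Their moments of order $k\ge0$ are $\operatorname{tr}U^k$ and $\tau(\tilde U^k)$. Hence

$$\mathcal L(X+Y)=\int\log(1-u)\,d(\mu-\tilde\mu).\tag{8}$$

The trace of $U^k$ is a sum over closed walks in $B$ of length at most $2k$. For $k<g$, all of them lift to closed walks. Thus

$$\int\phi\,d\mu=\int\phi\,d\tilde\mu\quad\text{for every trigonometric polynomial }\phi\text{ of degree}<g.\tag{9}$$

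## Balancing on the tree

Let $P_t(u)=(1-t^2)/|1-tu|^2$. The next lemma finds a gauge in which $\tilde\mu$ is no more concentrated near $u=1$ than the uniform measure, as measured at a prescribed scale.

**Lemma 2 (a balanced gauge).** *For $0<t<1$ and $\delta>0$, every admissible pair has a gauge transform for which*

$$\int P_t\,d\tilde\mu\le m+\delta,\qquad\int\log\frac{|1-tu|}{|1-u|}\,d\tilde\mu\le\delta.\tag{10}$$

*Proof.* All operators in this proof act on the tree, and we omit their tildes. For $\gamma\in\mathcal G$, let $f(t,\gamma)$ be the second integral in (10) for the transformed pair:

$$f(t,\gamma)=\operatorname{Re}\tau\big(\log(I-tU)-\log(I-U)\big).$$

Since $|1-tu|^2=(1-t)^2+t|1-u|^2$, we have $f\ge\frac m2\log t$.

Put $K=(I-tU)^{-1}$. Let $k_h$, $a_h$ and $b_h$ be the diagonal blocks of $K$, $\sigma K$ and $K\rho$ at a lift of the link $h$.

*Step 1: an identity on trees.* Let $\pi$ project onto the chosen lift of $h$. Deleting this link splits the tree into two parts. Let $\Pi'$ project onto the links of the part containing its black end, and put $\Pi=\Pi'+\pi$.

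Then $\sigma$ commutes with $\Pi$, and $\rho$ commutes with $\Pi'$. So $\rho\pi\sigma=U\Pi-\Pi'U$. Using $tKU=tUK=K-I$, we get

$$tK\rho\pi\sigma K=(K-I)\Pi K-K\Pi'(K-I)=K\pi K-\Pi K+K\Pi'.$$

Multiplying by $\pi$ on both sides gives $t\,b_ha_h=k_h^2-k_h$. Equivalently,

$$(2k_h-I)^2=I+4t\,b_ha_h.\tag{11}$$

*Step 2: the gradient in the gauge.* Under (7), with $Q=(CC^*)^{-1}$, the operator $Z_\alpha$ becomes

$$C^*\Big[X+Y+\mathrm i\alpha\big(Q-(Y-H)Q^{-1}(X+H)\big)\Big]C.$$

By (5) and (6), $\dot f=\operatorname{Re}\tau(Z_\alpha^{-1}\dot Z_\alpha-Z_0^{-1}\dot Z_0)$. The outer factors $C^*$ and $C$ cancel in this difference. At $C=I$, $H=0$, writing $R=Z_\alpha^{-1}$, we obtain

$$\dot f=\operatorname{Re}\Big[\mathrm i\alpha\,\tau\big(\dot Q(R+XRY)+\dot H(XR-RY)\big)\Big].$$

By (6), $R=\mathrm i(1+t)(X+\mathrm i)^{-1}K(Y+\mathrm i)^{-1}$. Also $(X+\mathrm i)^{-1}=(I-\sigma)/2\mathrm i$ and $X(X+\mathrm i)^{-1}=(I+\sigma)/2$, with the same formulas for $Y$ and $\rho$. Therefore

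$$R+XRY=\frac{\mathrm i(1+t)}2(\sigma K+K\rho),\qquad XR-RY=\frac{1+t}2(\sigma K-K\rho).$$

Substituting,

$$\dot f=\frac{1-t}2\sum_h\operatorname{Re}\operatorname{tr}\big[(-\dot Q_h+\mathrm i\dot H_h)(a_h+b_h^*)\big].\tag{12}$$

The matrices $\dot Q_h$ and $\dot H_h$ are arbitrary Hermitian matrices, so $-\dot Q_h+\mathrm i\dot H_h$ is an arbitrary complex matrix.

*Step 3: almost stationary gauges.* We use Ekeland's principle (*J. Math. Anal. Appl.* **47**, 1974). It implies that a $C^1$ function bounded below on a complete Riemannian manifold has a minimizing sequence along which its gradient tends to zero.

Apply it to $f(t,\cdot)$, with a left-invariant metric on $\mathcal G$, to get a sequence $\gamma_n$. The left-invariant derivatives at $\gamma_n$ are given by (12) for the transformed pair. Hence $a_h+b_h^*\to0$ for every $h$.

Let $\zeta$ be an eigenvalue of $2k_h-I$ with unit eigenvector $v$. By (11),

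$$\zeta^2=1-4t\|a_hv\|^2+4t\,v^*(b_h+a_h^*)a_hv.$$

Since $\|a_h\|\le1/(1-t)$, the distance from $\zeta^2$ to $(-\infty,1]$ tends to zero. Thus

$$(\operatorname{Re}\zeta)^2=\tfrac12\big(|\zeta^2|+\operatorname{Re}\zeta^2\big)\le1+o(1).$$

Summing over the eigenvalues and the links gives, along $\gamma_n$,

$$\int P_t\,d\tilde\mu=\operatorname{Re}\tau(2K-I)\le m+o(1).\tag{13}$$

*Step 4: the value of the infimum.* It remains to show that $\psi(t)=\inf_\gamma f(t,\gamma)$ is at most $0$.

We have $t\,\partial_tf=m-\operatorname{Re}\tau(K)$, so (13) gives $\partial_tf(t,\gamma_n)\ge-o(1)$. In every gauge, $|\partial_t^2f|\le m/(1-t)^2$. Taylor's formula along $\gamma_n$ now gives

$$\psi(t')\le\psi(t)+\frac{m(t-t')^2}{2(1-t)^2}\qquad(0<t'<t<1).$$

Summing this inequality over finer and finer partitions shows that $\psi$ is nondecreasing. For any fixed $\gamma$, it follows that $\psi(t)\le\lim_{s\uparrow1}f(s,\gamma)=0$. Together with (13), this proves (10) at $\gamma_n$ for large $n$. ∎

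## Comparison of moments

*Proof of the Proposition.* By Lemma 1, we may choose a different gauge for each of the two inequalities.

*Imaginary part.* For $0<\theta<2\pi$ we have $\operatorname{Im}\log(1-u)=(\theta-\pi)/2$. A theorem of J. Vaaler (*Bull. AMS* **12**, 1985, Theorem 18) gives a trigonometric polynomial $\phi$ of degree below $g$ such that

$$\Big|\frac{\theta-\pi}2-\phi(\theta)\Big|\le\frac{\pi}{2g}\Phi_g(\theta),\qquad\Phi_g(\theta)=\frac{\sin^2(g\theta/2)}{g\sin^2(\theta/2)}.$$

The Fejér kernel $\Phi_g$ also has degree below $g$. By (8) and (9),

$$|\operatorname{Im}\mathcal L|\le\frac\pi{2g}\int\Phi_g\,d(\mu+\tilde\mu)=\frac\pi g\int\Phi_g\,d\tilde\mu.$$

Take $t=(g-1)/(g+1)$. Then $P_t=g/\big(\cos^2\frac\theta2+g^2\sin^2\frac\theta2\big)$, and

$$\frac{\Phi_g}{P_t}=\frac{\sin^2(g\theta/2)}{g^2\sin^2(\theta/2)}\cos^2\frac\theta2+\sin^2\frac{g\theta}2\le2.$$

In the gauge of Lemma 2 we obtain $|\operatorname{Im}\mathcal L|\le2\pi(m+\delta)/g$. Let $\delta\to0$.

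*Real part.* Use Lemma 2 with $t=e^{-x_0}$ and $x_0=2/g$. Put

$$L(x)=\int\log|1-e^{-x}u|\,d\mu,\qquad p(x)=\int P_{e^{-x}}\,d\mu,$$

and define $\tilde L$ and $\tilde p$ from $\tilde\mu$. Then $L'=(p-m)/2$ and $L(\infty)=0$, and likewise for $\tilde L$.

Since $p\ge0$, we have $L(0)\le L(x_0)+m/g$. By (10), $\tilde L(x_0)\le\tilde L(0)+\delta$. Therefore

$$\operatorname{Re}\mathcal L=L(0)-\tilde L(0)\le\frac mg+\delta+\frac12\int_{x_0}^\infty(\tilde p-p)\,dx.\tag{14}$$

For $0<s<1$, the function $P_s(u)|1-s^gu^g|^2$ is a trigonometric polynomial of degree $g-1$. It lies between $(1-s^g)^2P_s$ and $(1+s^g)^2P_s$. By (9),

$$p(x)\ge\tanh^2(gx/2)\,\tilde p(x).$$

Next, $P_{e^{-x}}(e^{\mathrm i\theta})=\sum_{k\in\mathbb Z}2x/(x^2+(\theta+2\pi k)^2)$. So $\tilde p(x)/x$ is decreasing, and $\tilde p(x)\le(m+\delta)x/x_0$ for $x\ge x_0$. The last term of (14) is therefore at most

$$\frac{m+\delta}g\int_1^\infty\frac{y\,dy}{\cosh^2y}=\frac{m+\delta}g\big(\log(2\cosh1)-\tanh1\big)<0.37\,\frac{m+\delta}g.$$

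Let $\delta\to0$ and use $1.37<\log4$. ∎

## Proofs of the theorems

**Proof of Theorem 1.** We first show that, for $\operatorname{Im}z>0$,

$$\operatorname{Re}\mathcal L(S+z)\le\nu\log16,\qquad|\operatorname{Im}\mathcal L(S+z)|\le4\pi\nu.\tag{15}$$

Let $\ell$ attain the minimum in (4), let $g\ge2$ be an integer, and put $k_e=\lfloor g\ell_e\rfloor+1$. Form $B$ by replacing each edge $e=\{ij\}$ with a path of $2k_e$ links, each carrying $\mathbb C^{r_e}$. The nodes of $G$ are black, and the colors alternate along each path. Every cycle of $B$ has at least $2g$ links, and

$$m=2\sum_ek_er_e\le2g\nu+2\sum_er_e.\tag{16}$$

Let $T_e$ be the symmetric block tridiagonal matrix on these $2k_e$ links with zero diagonal and off-diagonal entries $-I,I,-I,\dots,-I$. Solving its equations row by row shows that it is invertible. It also shows that the block of $T_e^{-1}$ on the first and last links is

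$$-\begin{pmatrix}0&I\\I&0\end{pmatrix}.$$

Factor $S_{ij}=A_{e,i}^*A_{e,j}$, where both factors have $r_e$ rows. Define $A\mathbf x$ to be $A_{e,i}x_i$ on the first link of $e$, $A_{e,j}x_j$ on the last link, and zero on the other links. With $T=\bigoplus_eT_e$ and $D=\bigoplus_i(S_{ii}+z)$, we have

$$S+z=D-A^*T^{-1}A.$$

For $0\le s\le1$, consider

$$M_s=D-sA^*T^{-1}A,\qquad M_s'=T-sAD^{-1}A^*,$$

both on the graph and on the tree. Since $\operatorname{Im}M_s=(\operatorname{Im}z)I$, the operator $M_s$ is invertible. So is $M'_s$, by Schur complementation. Moreover $\operatorname{Im}M_s'\succeq0$, so both spectra avoid the cut.

The identity $T^{-1}AM_s^{-1}=(M_s')^{-1}AD^{-1}$ and (5) show that $\mathcal L(M_s)$ and $\mathcal L(M_s')$ have the same derivative. Both vanish at $s=0$. Hence $\mathcal L(S+z)=\mathcal L(M_1')$.

Write $M_1'=X+Y$. Here $Y$ consists of the entries $-I$ of $T$, which sit at white vertices. The matrix $X$ consists of the entries $+I$ of $T$ together with $-AD^{-1}A^*$, all of which sit at black vertices. For $\eta>0$, the pair $(X+\mathrm i\eta,Y+\mathrm i\eta)$ is admissible. Apply the Proposition, let $\eta\to0$, and then let $g\to\infty$ using (16). This proves (15).

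Now take $z=-x+\mathrm i\eta$ and let $\eta\downarrow0$. If $x$ is an atom of neither spectral measure, then $\operatorname{Im}\mathcal L(S+z)\to\pi(n(x)-\tilde n(x))$. The remaining values of $x$ follow by left continuity.

Finally take $z=\mathrm i\eta$. The determinant bound follows from the first part of (15) by monotone convergence. ∎

**Proof of Theorem 2.** Write $n_-(T)$ for the dimension of the negative spectral subspace of a Hermitian $T$. On the tree, the dimension is $\tau$ of the spectral projection.

Sylvester's law $n_-(C^*TC)=n_-(T)$ also holds on the tree, for invertible $C$ commuting with the deck transformations. Indeed, applying $C$ and then projecting maps the negative subspace of $C^*TC$ injectively into that of $T$. The polar part of this map is an isometry commuting with the deck transformations. This gives one inequality, and the other follows by symmetry.

Let $0\preceq W_a'\preceq W_a$ and $W'=\sum_aW_a'$. Then $0\preceq S^{-1/2}W'S^{-1/2}\preceq I$, and the same holds on the tree. By the spectral theorem and Sylvester's law,

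$$\sum_a\operatorname{tr}(W_a'\Sigma_a)=\operatorname{tr}(W'S^{-1})=\int_0^1n_-(yS-W')\,dy,$$

$$\sum_a\operatorname{tr}(W_a'\Sigma_a^*)=\tau(\tilde W'\tilde S^{-1})=\int_0^1n_-(y\tilde S-\tilde W')\,dy.$$

The matrix $yS-W'$ is supported on $G$, and its edge blocks have rank at most $r_e$. By Theorem 1, the two integrals differ by at most $4\nu$.

Put $E_a=W_a^{1/2}(\Sigma_a-\Sigma_a^*)W_a^{1/2}$. Choose $W_a'=W_a^{1/2}\Pi_aW_a^{1/2}$, where $\Pi_a$ projects onto the positive eigenspace of $E_a$. It follows that the positive eigenvalues of all the $E_a$ sum to at most $4\nu$. The same argument applies to the negative eigenvalues. ∎

**Proof of Theorem 3.** The upper bound follows from (1) and the determinant bound in Theorem 1. For the lower bound, integration by parts gives

$$2(F-F_B^*)=-\int_c^{\kappa c}\frac{n(x)-\tilde n(x)}x\,dx\ge-4\nu\log\kappa.\qquad∎$$

**Proof of Theorem 4.** Rescaling the variables does not change $F-F_B^*$. By walk-summability we may therefore assume that $w_i=s_{ii}-\sum_{j\ne i}|s_{ij}|>0$. Put $w_e=|s_{ij}|$, orient the edges, and let $S_\theta$ be the matrix of the form

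$$\sum_iw_i|x_i|^2+\sum_{e=(i,j)}w_e|x_i-e^{\mathrm i\theta_e}x_j|^2.$$

The Cauchy–Binet formula gives (R. Forman, *Topology* **32**, 1993; R. Kenyon, *Ann. Probab.* **39**, 2011)

$$\det S_\theta=\sum_{\mathcal F}w(\mathcal F)\prod_{C\subset\mathcal F}|1-e^{\mathrm i\theta(C)}|^2.$$

Here $\mathcal F$ runs over spanning subgraphs in which each component is either a rooted tree or has exactly one cycle. The weight $w(\mathcal F)$ is the product of the edge and root weights, and $\theta(C)$ is the oriented sum of the angles around $C$.

Put $\Omega=\sum_{\mathcal F}w(\mathcal F)$. For $S$ itself, a cycle contributes the factor $4$ if it is frustrated and $0$ otherwise. So $\det S\le4^{\nu_-}\Omega$.

Now let the angles be independent and uniform. Since $\mathbb E\log|1-e^{\mathrm i\theta(C)}|=0$, Jensen's inequality with the weights $w(\mathcal F)/\Omega$ gives

$$\log\Omega\le\mathbb E\log\det S_\theta.$$

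Let $I-R_\theta$ and $I-R$ be $S_\theta$ and $S$ normalized to unit diagonal. The series

$$\log\det S_\theta=\sum_i\log s_{ii}-\sum_{k\ge1}\frac{\operatorname{tr}R_\theta^k}k$$

converges absolutely, and so does its analogue on the tree. The mean $\mathbb E\operatorname{tr}R_\theta^k$ sums the positive weights of the closed walks that cross each edge equally often in both directions. These include all walks that lift to closed walks. Thus $\mathbb E\operatorname{tr}R_\theta^k\ge\tau(\tilde R^k)$, and

$$\mathbb E\log\det S_\theta\le\tau(\log\tilde S)=2F_B^*.$$

Combining the three inequalities gives $F-F_B^*\le\nu_-\log2$.

For the converse, place $S^-$, up to sign changes of the variables, on $\nu_-$ disjoint frustrated cycles. Give the remaining nodes unit diagonal. Let all other couplings tend to zero with their prescribed signs, and then let $q\to1$. By (3), $F-F_B^*\to\nu_-\log2$. ∎

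## Summary

Under Condition 1, the Bethe free energy at the LBP limit is at least $F-\nu\log4$. When the prior is positive semidefinite on the graph and on its covering tree, the total variance error, measured in units of the observation noise, is at most $8\nu$. Neither bound involves the size of the couplings. Both come from Theorem 1, which holds for all Hermitian matrices on a graph.

The bounds are informative when $\nu$ is small compared with $N$, as on sparse graphs with few short cycles. They give little on lattices or dense graphs. For scalar walk-summable models, the largest possible value of $F-F_B^*$ is exactly $\nu_-\log2$ as a supremum. The best constants in Theorems 1–3 remain open.
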